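# The Cost of Pairwise Residual Tests under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much feedback is visible in pairs of regression residuals? The BlockExo algorithm of Oh, Han and Park recovers the strongly connected components (SCCs) of a linear non-Gaussian model by testing such pairs for independence. Its sample bound contains a dependence margin whose behavior was left open. We determine the worst-case margin for well-conditioned models with uniformly non-Gaussian noises and SCCs of size at most $s$. With bounded degrees and coefficients of constant size, it is $s^{-4+o(1)}$, and the extremal example is built from a tower of expanders. In dense SCCs it is $e^{-\Theta(s)}$. On $p$ variables, BlockExo therefore needs $s^{9+o(1)}\log(ep/s)$ and $e^{\Theta(s)}\log p$ samples on these two classes, where $O(\log p)$ and $O(s^{7/2}\log p)$ suffice. The margin does not decay with $s$ under absolute stability, or when the SCCs are planar and of bounded degree.

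## 1 Introduction

The condensation of a cyclic linear non-Gaussian (LiNG) model consists of its SCCs and the edges between them. Oh, Han and Park (2026), henceforth OHP, show that BlockExo recovers it from order
$$L\max\{1,\Delta_{\rm par}^{-2},\Delta_{\mathcal D}^{-2}\},\qquad L\asymp s\log(ep/s)+d\log(ep/d),$$
samples. Here $s$ bounds the SCC size, $d$ bounds the number of external parents of an SCC, and $\Delta_{\rm par},\Delta_{\mathcal D}$ are separation margins. The factor $L$ matches their lower bound. They ask how the margins depend on the graph, the coefficients and the noises, and when they are uniformly positive.

We show that, in the worst case, the margin contributes far more dependence on $s$ than $L$ does. The table gives the results for $d\le s$.

| Model class | Worst-case $\Delta_{\mathcal D}$ | Cost of BlockExo | Attainable cost |
|---|---|---|---|
| Bounded indegree, constant standardized weights | $s^{-4+o(1)}$ | $s^{9+o(1)}\log(ep/s)$ | $O(\log p)$ |
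| Indegree below $s$, standardized weights at least $s^{-1/2}$ | $e^{-\Theta(s)}$ | $e^{\Theta(s)}\log p$ | $O(s^{7/2}\log p)$ |

OHP prove minimax optimality for fixed $s$ and $d$. The table shows how far BlockExo is from optimal when $s$ grows.

**Related work.** GroupLiNGAM tests the joint independence of a block and the remaining residuals (Kawahara et al., 2010). OHP reduce this to scalar pairs, and we quantify that reduction. They prove that the margins are positive for each model, and we know of no earlier bound that is uniform as $s$ grows. Madaleno et al. (2026) recover the condensation through ICA, with a sample bound polynomial in $p$.

Our tools have several sources. Zeros of characteristic functions are classical in the Cramér and Darmois–Skitovich theorems (Kagan et al., 1973); see Dinh et al. (2021) for quantitative results. Gaussian laws with periodic perturbations are studied by Bobkov et al. (2025). The sparse example uses the fact that averaging over an expander is approximately a local operation. This fact underlies Higson's ghost projections (see Willett and Yu, 2012), and we combine it with a finite Eilenberg swindle. The planar bound adapts operator norm localization (Chen et al., 2008).

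We make three contributions.

- **Examples with hidden feedback.** We construct sparse and dense SCCs containing a proper block whose residual pairs are all nearly independent (Theorems 3.1 and 3.2).
- **Matching bounds on separation.** We show that these examples are essentially the worst possible, and give two conditions that exclude them (Theorem 4.1).
- **The sample complexity of BlockExo.** We determine it on both classes, with no margin assumption (Corollary 5.1).

The appendices contain the proofs.

## 2 Model and separation margins

**Cyclic LiNG model.** Let $X=BX+\varepsilon$ on $V=[p]$, with independent centered noises and $\operatorname{diag}(B)=0$. The graph $G$ has an edge $j\to i$ when $B_{ij}\ne0$. With $\sigma_i^2=\operatorname{Var}\varepsilon_i$, put
$$\xi_i=\varepsilon_i/\sigma_i,\qquad W=\operatorname{diag}(\sigma)^{-1}(I-B),\qquad A=W^{-1}.$$
Thus $X=A\xi$ and $\Sigma=\operatorname{Cov}X=AA^\top$.

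**Assumption 2.1 (Regularity).**

(a) All principal minors of $I-B$ are nonzero.

(b) The eigenvalues of $\Sigma$ lie in $[\lambda^{-1},\lambda]$, and $\|a^\top X\|_{\psi_2}\le K(a^\top\Sigma a)^{1/2}$ for all $a$.

(c) Every $\xi_i$ is at Kolmogorov distance at least $\nu$ from $N(0,1)$.

Parts (a) and (b) are OHP's assumptions, and part (c) quantifies non-Gaussianity. We fix $K,\lambda$ large enough, and $\nu>0$ small enough, to admit the examples of Section 3.

**Structural parameters.** The class $\mathcal N_{p,s,d}(k,\beta)$ contains the models satisfying Assumption 2.1 in which:

- every SCC has at most $s$ nodes and at most $d$ external parents;
- every row of $W$ has at most $k$ nonzero entries, each of modulus at least $\beta\in(0,1]$.

**Dependence functionals.** Write $\Psi(z,w)=\mathbb Ee^{zY+wZ}-\mathbb Ee^{zY}\,\mathbb Ee^{wZ}$. For standardized $Y,Z$ and a fixed $\gamma>0$, define
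$$\mathcal H(Y,Z)=\int_{\mathbb R^2}|\Psi(\mathrm it,\mathrm iu)|^2e^{-2\gamma(t^2+u^2)}\,dt\,du,\qquad \chi^2(Y,Z)=\chi^2(P_{YZ}\,\|\,P_Y\otimes P_Z).$$
We allow any functional $\mathcal D$, evaluated after standardization, with $\mathcal H\lesssim\mathcal D\lesssim\chi^2$.

This covers both functionals used by OHP. Squared distance covariance integrates $|\Psi(\mathrm it,\mathrm iu)|^2$ against $(\pi tu)^{-2}$ (Székely et al., 2007), and Gaussian HSIC integrates it against a Gaussian weight. The two comparisons follow from $t^{-2}\ge e^{-t^2}$ and the Cauchy–Schwarz bound $|\Psi(\mathrm it,\mathrm iu)|^2\le\chi^2\min(1,t^2)\min(1,u^2)$.

**Scores.** Let $e_i(Q)$ be the population least-squares residual of $X_i$ on $X_Q$. A set is *ancestral* if no edge enters it. A *candidate* $(F,C,P)$ consists of an ancestral set $F$, a nonempty $C\subseteq R:=V\setminus F$, and $P\subseteq F$. Its scores are
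$$D^{\rm up}=\max_{i\in C,\ j\in F}|\operatorname{Cov}(e_i(P),X_j)|,\qquad D^{\rm out}=\max_{i\in C,\ \ell\in R\setminus C}\mathcal D\bigl(e_i(P),e_\ell(P\cup C)\bigr).$$
The candidate is *passing* if $C$ is ancestral in $G[R]$ and $P$ contains all external parents of $C$. This holds exactly when both scores vanish (OHP, Proposition 4.3).

OHP's margins are minima over candidates with $|C|+|P|\le s+d$. The margin $\Delta_{\rm par}$ is the smallest nonzero $D^{\rm up}$. The margin $\Delta_{\mathcal D}$ is the smallest $D^{\rm out}$ among nonpassing candidates with $D^{\rm up}=0$.

Constants $c,c'$ and implied constants may change between uses. Unless stated otherwise, they do not depend on $p,s,d,k,\beta$.

## 3 Necessary costs of pairwise testing

In both examples, $s$ exceeds a universal constant and $p\ge s$. There is one nontrivial SCC $S$, and all other nodes are isolated. Every nonempty $C\subsetneq S$ is then non-ancestral, so
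$$\Delta_{\mathcal D}\lesssim\chi^2(C):=\max_{i\in C,\ \ell\notin C}\chi^2\bigl(X_i,e_\ell(C)\bigr).$$

**Theorem 3.1 (Sparse hidden feedback).** *There are universal $k_0,\beta_0$ and a model in $\mathcal N_{p,s,0}(k_0,\beta_0)$, with i.i.d. standardized noises and all outdegrees below $k_0$, that has a block $C\subsetneq S$ with*
$$|C|\gtrsim s,\qquad \chi^2(C)\lesssim s^{-4}.$$

The block and the remaining residuals share noise only through one average of order $s$ sources. Each of these sources has coefficient $O(1/s)$ in each variable of the block. A symmetry cancels the first-order dependence, leaving order $s^{-2}$, which $\chi^2$ squares. The main difficulty is to arrange this with bounded degrees and a bounded condition number (Lemma A.1).

**Theorem 3.2 (Dense hidden feedback).** *Let $s$ be a power of two. There is a model in $\mathcal N_{p,s,0}(s,s^{-1/2})$, with $\Sigma=I$ and $B$ skew-symmetric with entries in $\{0,\pm1\}$, that has a block $C\subsetneq S$ with*
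$$|C|=s/2,\qquad \chi^2(C)\lesssim2^{-s}.$$

The standardized weights $s^{-1/2}$ have the scale used in OHP's own lower bound. Since $B$ is skew-symmetric, the model is the equilibrium of the contracting system $\dot x=(B-I)x+\varepsilon$.

These examples limit every scalar independence test. By Pinsker's inequality, a test applied to $n$ copies of one pair has power at most its level plus $(n\chi^2/2)^{1/2}$. Even with exact residuals, it needs $\Omega(s^4)$ samples in the first example and $\Omega(2^s)$ in the second.

## 4 Population bounds on separation

The margin $\Delta_{\rm par}$ has no dimension-free lower bound. On the path $X_i=X_{i-1}/2+\xi_i$, the candidate $(\{1\},\{p\},\varnothing)$ has $D^{\rm up}=2^{1-p}$. Such a candidate is rejected by its other score, so we bound the two scores jointly.

Call a class of graphs *fragile* if, for every $\eta>0$, there is $Q(\eta)$ with the following property. Each graph in the class has a random vertex set that contains any given vertex with probability at most $\eta$, and whose removal leaves components of size at most $Q(\eta)$. Planar graphs of bounded degree form such a class (Dvořák and Sereni, 2020).

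**Theorem 4.1 (Uniform separation).** *Fix $0<\alpha\le1$. In every model in $\mathcal N_{p,s,d}(k,\beta)$, every nonpassing candidate satisfies*
$$D^{\rm up}\ge\lambda^{-5/2}\beta/\sqrt{|C|}\qquad\text{or}\qquad D^{\rm out}\ge\Delta_*.$$
*In particular, $\Delta_{\mathcal D}\ge\Delta_*$. We may take:*

*(i) $\Delta_*=e^{-ck}\min(\beta,1/s)^{4+\alpha}$ in general;*

*(ii) $\Delta_*=c\beta^{4+\alpha}$ under absolute stability, $\rho(|B|)<1$, which includes all DAGs;*

*(iii) $\Delta_*=c\beta^{4+\alpha}$ if the undirected skeleton of every SCC has maximum degree at most $k$ and lies in a fixed fragile class. Here $c$ also depends on $k$ and on that class.*

By Theorem 3.1, the exponent of $s$ in (i) cannot be below $4$. By Theorem 3.2, the factor exponential in $k$ is necessary. Part (ii) shows that both losses require feedback. Part (iii) explains why the sparse example uses expanders: its graph must resist being cut into small pieces.

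## 5 Finite-sample cost and distance from optimality

Fix an error probability $0<\delta<1/2$. BlockExo examines pairs $(C,P)$ in increasing order of $|C|+|P|$. It selects the first whose empirical scores are below their thresholds, adds $C$ to $F$, and repeats.

We use search bounds $(s,d)$, either of OHP's two dependence estimators, and the thresholds of their Theorem 5.2. Let $n_{\rm BE}$ be the smallest $n_0$ such that, for all $n\ge n_0$, BlockExo errs with probability at most $\delta$ throughout $\mathcal N_{p,s,d}(k,\beta)$.

**Corollary 5.1 (Sample complexity of BlockExo).** *For every $\alpha>0$,*
$$n_{\rm BE}\le e^{ck}\max(s,1/\beta)^{8+\alpha}L.$$
*If $d\le s\le p$ and $s$ is large enough, then:*

*(i) for fixed $k\ge k_0$ and $\beta\le\beta_0$,*
$$s^9\log(ep/s)\lesssim n_{\rm BE}\lesssim s^{9+\alpha}\log(ep/s);$$

*(ii) for $k=s$ and $\beta=s^{-1/2}$,*
$$2^s\log p\lesssim n_{\rm BE}\le e^{cs}\log p.$$

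The exponent $9$ depends on BlockExo's calibration, which thresholds a squared statistic at scale $n^{-1/2}$. The testing bounds of Section 3 hold for every calibration.

A standard minimum-distance argument confirms that these costs come from the method and can be avoided.

**Proposition 5.2 (Benchmark).** *Some estimator recovers the condensation throughout $\mathcal N_{p,s,d}(k,\beta)$, with probability at least $1-\delta$, whenever $n\ge c\beta^{-5}\{k\log(ep)+\log(1/\delta)\}$.*

We have not optimized the power of $\beta$, and we make no claim about running time.

## 6 Discussion

Scalar residual tests characterize ancestral blocks exactly, but their signal can be very small. Expansion inside an SCC can cost a power of $s$ in the margin, and dense mixing of different noise laws can cost an exponential factor. Under absolute stability or planar bounded-degree feedback, the margin is independent of $s$.

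Our separation bounds require every noise to be non-Gaussian, whereas OHP allow one exception. We also do not know whether the weaker stability condition $\rho(B)<1$ gives a margin independent of $s$.

## A Lower-bound proofs

All constants in this appendix are universal. A set of columns *meets* a row if it has a nonzero entry in that row.

### A.1 A sparse basis of a flat hyperplane

**Lemma A.1.** *For all large $s$, there is an $(N+1)\times N$ matrix $M$, with $2N+1\le s$, and a set $T$ of $m\gtrsim s$ rows such that:*

*(a) every row and column has $O(1)$ nonzero entries, and these entries and the singular values of $M$ are $\Theta(1)$ in modulus;*

*(b) the range of $M$ is $u^\perp$, where $u=m^{-1/2}\mathbf 1_T$;*

*(c) in each row of the pseudoinverse $M^+$, the nonzero entries indexed by $T$ split into pairs $(b,-b)$;*

*(d) every nonempty set $U$ of columns meets at least $|U|+1$ rows.*

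*Proof.* **The tower.** The group $\Gamma=SL_3(\mathbb F_2[t])$ is generated by the twelve involutions $I+E_{ab}$ and $I+tE_{ab}$, $a\ne b$. It is a lattice in $SL_3(\mathbb F_2((t^{-1})))$ and so has property (T) (Bekka et al., 2008, Sections 1.4 and 1.7).

Let $\Gamma_i$ be its image modulo $t^i$, with $\Gamma_0$ trivial. Form the Cayley graph of $\Gamma_i$, with edges $\{x,x\sigma\}$ for generators $\sigma$ and with loops omitted. By property (T), there is $0<\gamma_0\le1$ such that the nonzero Laplacian eigenvalues of all these connected graphs lie in $[\gamma_0,24]$.

The kernel of $\Gamma_i\to\Gamma_{i-1}$ has between $2$ and $512$ elements and is generated by involutions. Indeed, for $i=1$ it is $SL_3(\mathbb F_2)$. For $i\ge2$, it contains $I+t^{i-1}E_{12}$, and each of its elements has the form $I+t^{i-1}Z$ and squares to $I$.

We use the following spaces and maps.

- $\mathcal V_i=\mathbb R^{\Gamma_i}$.
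- $\mathcal E_i$ is the space of antisymmetric functions on directed edges, with one coordinate per edge.
- $\nabla:\mathcal V_i\to\mathcal E_i$ is given by $\nabla f(x,y)=f(x)-f(y)$, so $\nabla^\top\nabla$ is the Laplacian.
- $\iota:\mathcal V_{i-1}\to\mathcal V_i$ is the pullback, scaled to be an isometry.
- $\mathcal U_i=(\iota\mathcal V_{i-1})^\perp$ consists of the functions with zero sum on every fiber.

In each fiber, choose a spanning tree whose edges $\{x,y\}$ have $yx^{-1}$ an involution. Use the differences $f(x)-f(y)$ along these edges as coordinates on $\mathcal U_i$. The map from coordinates to functions is block diagonal, with blocks from a fixed finite list. It therefore distorts norms by a bounded factor.

Left translation by $\Gamma$ acts orthogonally on these spaces and commutes with $\nabla$, $\nabla^\top$ and $\iota$. Each coordinate of $\mathcal U_i$ or $\mathcal E_i$ belongs to a pair $\{x,y\}$ that is swapped by the involution $yx^{-1}$. Hence *every such coordinate is negated by some element of $\Gamma$*.

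**The matrix.** Take the largest $J$ with $14|\Gamma_J|\le s$. Put $T=\Gamma_J$, so that $m=|T|\gtrsim s$. Define
$$M:\ \bigoplus_{i=1}^J\mathcal U_i\oplus\bigoplus_{i=1}^{J-1}\mathcal E_i\ \longrightarrow\ \mathcal V_J\oplus\bigoplus_{i=1}^{J-1}\mathcal E_i$$
as follows. For $f_i\in\mathcal U_i$ and $g_i\in\mathcal E_i$, with $g_0=0$, set
$$v_i=f_i+\iota\nabla^\top g_{i-1},\qquad M(f,g)=\Bigl(v_J,\ (\nabla v_i+Q_ig_i)_{i<J}\Bigr).$$
Here $Q_i=(I-\nabla\nabla^\top/24)^\tau$, and $\tau$ is a fixed integer with $(1-\gamma_0/24)^\tau\le\gamma_0/2$.

Since $\sum_i\dim\mathcal U_i=m-1$, the target has dimension one more than the domain. That dimension is $N+1\le m+6\sum_{i<J}|\Gamma_i|\le7m$.

**Properties (a) and (b).** Let $M_\infty$ be the same map with $Q_i$ replaced by the orthogonal projection $\Pi_i$ onto $\ker\nabla^\top$. Then $\|M-M_\infty\|\le\gamma_0/2$. Each $v_i$ has zero sum, its two summands are orthogonal, and $\nabla v_i\perp\Pi_ig_i$. Therefore
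$$\begin{aligned}\|M_\infty(f,g)\|^2&\ge\gamma_0\sum_{i\le J}\|v_i\|^2+\sum_{i<J}\|\Pi_ig_i\|^2\\&=\gamma_0\sum_{i\le J}\|f_i\|^2+\sum_{i<J}\bigl(\gamma_0\|\nabla^\top g_i\|^2+\|\Pi_ig_i\|^2\bigr)\ \ge\ \gamma_0^2\|(f,g)\|^2.\end{aligned}$$
So the singular values of $M$ are bounded below.

In coordinates, $M$ is obtained by boundedly many sums and products of matrices with bounded row and column supports and entries in a fixed finite set. It has the same two properties, which proves (a). Its range lies in $u^\perp$ because $v_J$ has zero sum. Counting dimensions gives (b).

**Property (c).** The vector $M^+y$ is the unique solution of $Mx=y-uu^\top y$, so $M^+$ commutes with $\Gamma$. Let $b$ be a row of $M^+$, and let $h\in\Gamma$ negate the corresponding coordinate. Then $b(hx)=-b(x)$ for all $x\in T$. Each value thus occurs on $T$ as often as its negative.

**Property (d).** By injectivity, every column set $U$ meets at least $|U|$ rows. Suppose a nonempty $U$ meets exactly $|U|$ rows. The corresponding square block is invertible, so $u^\top M=0$ forces $u$ to vanish on those rows.

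Delete these rows and columns to obtain $M_1$, and use the subscript $1$ for the restricted vectors. The remaining equations for $x=M^+y$ read $M_1x_1=y_1-u_1u_1^\top y_1$. Hence $M_1$ is injective with range $u_1^\perp$, and $M_1^+$ is a submatrix of $M^+$. Properties (a)–(c) persist with the same $T$. Repeating the deletion gives (d). ∎

### A.2 Proof of Theorem 3.1

**The model.** Let the standardized noises be independent copies of $(2\zeta+\omega)/\sqrt5$, where $\zeta\sim N(0,1)$ and $\omega$ is an independent uniform sign. With $|C|=N+1$ and $|D|=N$, define $X$ on $S=C\cup D$ by
$$\begin{pmatrix}M^\top&0\\ I&M\end{pmatrix}\begin{pmatrix}X_C\\X_D\end{pmatrix}=\begin{pmatrix}\xi'\\ \xi''\end{pmatrix}.$$
The solution is
$$X_C=(M^+)^\top\xi'+uu^\top\xi'',\qquad X_D=M^+\xi''-M^+X_C.\tag{1}$$
So the system matrix and its inverse have bounded norms. Permute its rows and change their signs to obtain a matrix $W$ with positive diagonal. Set $B=I-\operatorname{diag}(W)^{-1}W$ and $\sigma_i=1/W_{ii}$.

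The degree and coefficient bounds follow from Lemma A.1(a). Assumption 2.1(b) and (c) hold because $W$ is well conditioned and the noises have one fixed law, which is sub-Gaussian and non-Gaussian. We arrange Assumption 2.1(a) at the end.

**Strong connectivity.** If a node set is closed under taking children, its columns meet only its own rows. It therefore suffices to show that every nonempty proper column set $C_1\cup D_1$, with $C_1\subseteq C$ and $D_1\subseteq D$, meets more than $|C_1|+|D_1|$ rows.

If $C_1=C$, it meets all rows. Otherwise, Lemma A.1(d) shows that at most $N-|C_1|$ columns of $M$ vanish on the rows $C_1$. So at least $|C_1|$ upper rows are met. More than $|D_1|$ lower rows are also met, by (d) if $D_1\ne\varnothing$ and by the identity block if $D_1=\varnothing$. Thus $S$ is an SCC.

**Dependence.** Since $M^+u=0$, equation (1) gives $e_D(C)=M^+\xi''$. Fix $i\in C$ and $\ell\in D$, and write the standardized pair $(X_i,e_\ell(C))$ as $(a^\top\xi,b^\top\xi)$. The vectors $a,b$ are orthonormal. On their common support, $a$ is a constant $a_*\lesssim1/m$, and $b$ splits into opposite pairs by Lemma A.1(c).

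After scaling by $\sqrt5/2$, the pair is a standard Gaussian vector in $\mathbb R^2$ plus the independent vector $(Y,Z)=(a^\top\omega,b^\top\omega)/2$. By Jensen's inequality, each marginal density is at least $e^{-1/8}$ times the standard normal density. Expanding in Hermite polynomials, as in Wu and Yang (2020), gives
$$\chi^2\bigl(X_i,e_\ell(C)\bigr)\le e^{1/4}\sum_{q,r\ge0}\frac{\operatorname{Cov}(Y^q,Z^r)^2}{q!\,r!}=\frac{e^{1/4}}{\pi^2}\int_{\mathbb C^2}|\Psi(z,w)|^2e^{-|z|^2-|w|^2}.\tag{2}$$
Here $\Psi$ is taken for $(Y,Z)$. With $x_j=a_jz/2$ and $y_j=b_jw/2$,
$$\Psi=\prod_j\cosh(x_j+y_j)-\prod_j\cosh x_j\cosh y_j.$$
The factors agree outside the common support. On an opposite pair, they differ by
$$\cosh(x+y)\cosh(x-y)-\cosh^2x\cosh^2y=-\sinh^2x\sinh^2y.$$
Telescope over the pairs, using $|\cosh x|\le e^{|x|^2/2}$ and $|\sinh x|\le|x|e^{|x|^2/2}$. This yields
$$|\Psi(z,w)|\le a_*^2|z|^2|w|^2e^{(|z|^2+|w|^2)/8}.$$
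The right side of (2) is therefore $O(m^{-4})=O(s^{-4})$. Pairs with $\ell$ isolated are independent.

**Principal invertibility.** Each principal minor of $W$ is a polynomial in the edge entries with nonzero constant term. An arbitrarily small perturbation of these entries makes all the minors nonzero and keeps the graph.

The vectors $a,b$ vary continuously and stay orthonormal. For every orthonormal pair, (2) holds and $|\Psi|\le2e^{(|z|^2+|w|^2)/8}$. By dominated convergence, a small enough perturbation preserves the bound $O(s^{-4})$ for all pairs. ∎

### A.3 Proof of Theorem 3.2

**The noises.** Let $r=1/4$, and let $\phi$ be the standard normal density. For $\theta\in[0,2\pi]$, let $\eta_\theta$ have density
$$\phi(x)\,\frac{1+r^2-2r\sqrt e\cos(x-\theta)}{1+r^2-2r\cos\theta}.$$
This density is positive and at most $4\phi$, and
$$\mathbb Ee^{z\eta_\theta}=e^{z^2/2}\,\frac{1+r^2-2r\cos(z-\theta)}{1+r^2-2r\cos\theta}.$$
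Let $\mu_\theta$ be the law of
$$\tfrac13\bigl(\eta_\theta-\eta_\theta'+\sqrt{9-2\operatorname{Var}\eta_\theta}\;\zeta\bigr),$$
where $\eta'_\theta$ is an independent copy and $\zeta$ is an independent standard normal. These laws are symmetric, have unit variance and are uniformly sub-Gaussian. None is Gaussian, since its moment generating function vanishes at $3(\theta+\mathrm i\log4)$. By continuity in $\theta$, they satisfy Assumption 2.1(c) with a common $\nu$.

Put $q=s/2$ and $\theta_j=2\pi j/q$. The identity
$$\prod_{j=1}^q\bigl(1+r^2-2r\cos(z-\theta_j)\bigr)=1+r^{2q}-2r^q\cos qz$$
shows that the density of the independent sum $\sum_j\eta_{\theta_j}$, divided by the $N(0,q)$ density, equals
$$\frac{1+r^{2q}-2(r\sqrt e)^q\cos x}{(1-r^q)^2}=1+O(2^{-q})$$
uniformly in $x$. Such bounds are preserved by convolution. Hence a sum of independent variables with laws $\mu_{\theta_1},\dots,\mu_{\theta_q}$ has a centered Gaussian density up to a factor $1+O(2^{-q})$.

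**The model.** Use the classical skew-Hadamard doubling
$$H_1=(1),\qquad H_{2q}=\begin{pmatrix}H_q&H_q\\-H_q^\top&H_q^\top\end{pmatrix}.$$
By induction, $H_sH_s^\top=sI$ and $H_s+H_s^\top=2I$. On $S$, set $B=I-H_s^\top$ and $\varepsilon=\sqrt s\,\xi$, where $\xi_j$ and $\xi_{q+j}$ have law $\mu_{\theta_j}$. Give the isolated nodes law $\mu_0$.

Then $X_S=s^{-1/2}H_s\xi_S$ and $\Sigma=I$. The graph on $S$ is complete. Skew-symmetry of $B$ gives Assumption 2.1(a).

**Dependence.** Let $C=\{1,\dots,q\}$, $i\in C$ and $\ell\in S\setminus C$. Since $\Sigma=I$, we have $e_\ell(C)=X_\ell$, and
$$X_i=s^{-1/2}\sum_{j\le q}\pm(\xi_{q+j}+\xi_j),\qquad X_\ell=s^{-1/2}\sum_{j\le q}\pm(\xi_{q+j}-\xi_j).$$
For each $j$, the sum $X_i+X_\ell$ contains exactly one of $\xi_j,\xi_{q+j}$, and $X_i-X_\ell$ contains the other. By symmetry of the noises, these two variables are i.i.d., and each is a multiple of the nearly Gaussian sum above.

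Thus $(X_i,X_\ell)$ has an isotropic Gaussian density up to a factor $1+O(2^{-q})$. So does the product of its marginals, and $\chi^2=O(4^{-q})=O(2^{-s})$. ∎

## B Population proof details

### B.1 One shared source forces dependence

**Lemma B.1.** *Under Assumption 2.1(b) and (c), let $Y=a^\top\xi$ and $Z=b^\top\xi$ for unit vectors $a,b$. For $0<\alpha\le1$ and every $j$ with $b_j\ne0$,*
$$\mathcal H(Y,Z)\ge|a_j|^{4+\alpha}\exp(-c/b_j^2).$$

*Proof.* Every standardized linear form $U$ in the noises satisfies $|\mathbb Ee^{zU}|\le e^{c(\operatorname{Re}z)^2}$.

**A nearby zero.** Each $m_i(z)=\mathbb Ee^{z\xi_i}$ has a zero of modulus at most some $R_0=R_0(K,\nu)\ge1$. Otherwise, take a sequence of admissible laws whose zero-free discs exhaust $\mathbb C$. Along a subsequence, the laws converge weakly and their transforms converge locally uniformly. By Hurwitz's theorem the limit has no zeros, and by Hadamard's theorem it is $e^{z^2/2}$. This contradicts Assumption 2.1(c).

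**Extension to complex arguments.** The function $\widehat h(x)=\Psi(\mathrm ix)e^{-\gamma(x_1^2+x_2^2)}$, for $x\in\mathbb C^2$, is the Fourier transform of $h=(P_{YZ}-P_Y\otimes P_Z)*N(0,2\gamma I)$. By Plancherel's theorem,
$$\mathcal J(y):=\int_{\mathbb R^2}|\widehat h(t+\mathrm iy)|^2dt=4\pi^2\int_{\mathbb R^2}e^{-2y\cdot v}h(v)^2dv.$$
So $\mathcal J$ is log-convex. Also $\mathcal J(0)=\mathcal H$ and $\mathcal J(y)\le e^{c(1+|y|^2)}$.

Choose $\theta\in(0,1)$ with $4/(1-\theta)=4+\alpha$. Then
$$\mathcal J(y)\le\mathcal J(0)^{1-\theta}\mathcal J(y/\theta)^\theta\le\mathcal H^{1-\theta}e^{c'(1+|y|^2)}.$$
The sub-mean-value inequality on unit polydiscs gives
$$|\Psi(z,w)|\le\mathcal H^{(1-\theta)/2}e^{c(1+|z|^2+|w|^2)}.\tag{3}$$

**Residues of one sign.** Let $g(w)=\mathbb Ee^{wZ}$, $g_1(w)=\partial_z\Psi(0,w)$ and $g_2(w)=\partial_z^2\Psi(0,w)$. Take the second logarithmic derivative of $\mathbb Ee^{zY+wZ}=\prod_im_i(a_iz+b_iw)$ at $z=0$:
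$$1+\frac{g_2(w)}{g(w)}-\frac{g_1(w)^2}{g(w)^2}=\sum_ia_i^2\Bigl(\frac{m_i'}{m_i}\Bigr)'(b_iw).$$
Multiply both sides by $w$. For $b_i\ne0$, a zero of $m_i$ of multiplicity $\mu$ contributes the residue $-\mu a_i^2/b_i^2$. All these residues are nonpositive, so they cannot cancel.

Put $r_0=2R_0/|b_j|$. On any circle $|w|=r\ge r_0$ free of zeros of $g$, the residue theorem gives
$$a_j^2\le a_j^2/b_j^2\le r^2\max_{|w|=r}\bigl(|g_2/g|+|g_1/g|^2\bigr).\tag{4}$$

We now use the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11) in the following form. If $g$ is entire, $g(0)=1$ and $|g|\le\Lambda$ on $|w|\le4er_0$, then $|g|\ge\Lambda^{-c}$ on some circle $|w|=r\in[r_0,2r_0]$, with $c$ universal.

On that circle, $|g|\ge e^{-cr_0^2}$. By (3) and Cauchy's estimate, $|g_1|$ and $|g_2|$ are at most $\mathcal H^{(1-\theta)/2}e^{cr_0^2}$. Since $\mathcal H\lesssim1$, inequality (4) gives $a_j^2\le\mathcal H^{(1-\theta)/2}e^{c/b_j^2}$. This is the claim. ∎

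### B.2 Proof of Theorem 4.1

Fix a nonpassing candidate with $D^{\rm up}<\lambda^{-5/2}\beta/\sqrt{|C|}$. Put $D=R\setminus C$ and $D'=D\cup(F\setminus P)$. All residual covariance matrices have eigenvalues in $[\lambda^{-1},\lambda]$, and $\|W\|,\|A\|\le\sqrt\lambda$.

**Source coefficients.** Let $j\in R$. Since $F$ is ancestral, $\xi_j$ is independent of $X_F$. Its coefficient in $e_i(P)$ is therefore $A_{ij}$.

Let $b_{\ell j}$ be its coefficient in $e_\ell(P\cup C)$, and put $w=W_{j,D'}^\top$. From $\xi_j=W_{j,V}X$ and the normal equations,
$$(b_{\ell j})_{\ell\in D'}=\operatorname{Cov}\bigl(e_{D'}(P\cup C)\bigr)\,w.$$
Taking the inner product with $w$ shows that, if $w\ne0$,
$$\max_{\ell:\,w_\ell\ne0}|b_{\ell j}|\ge\frac{\|w\|_2^2}{\lambda\|w\|_1}\ge\frac1\lambda\max\Bigl\{\beta,\frac{\|w\|_2}{\sqrt k}\Bigr\}.\tag{5}$$
For $\ell\in F\setminus P$, however,
$$|b_{\ell j}|=\bigl|\operatorname{Cov}(X_\ell,e_C(P))\operatorname{Cov}(e_C(P))^{-1}A_{C,j}\bigr|\le\lambda^{3/2}\sqrt{|C|}\,D^{\rm up}<\beta/\lambda.$$
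So the maximum in (5) is attained in $D$. The candidate is nonpassing, so some $j_0\in C$ has a parent in $D'$. Applying this conclusion to $j_0$ shows that it has a parent in $D$.

Let $C^\circ\subsetneq C$ consist of the nodes of $C$ with no parent in $D$. Every $j\in R\setminus C^\circ$ has $w\ne0$. For such $j$, put
$$a_j^*=\max_{i\in C}|A_{ij}|,\qquad b_j^*=\max_{\ell\in D}|b_{\ell j}|\ge\beta/\lambda.$$
We have
$$1=W_{j,C}A_{C,j}+W_{j,D}A_{D,j}\le\sqrt{k\lambda}\,a_j^*+\sqrt\lambda\,\|w\|_2.$$
Together with (5), this gives $\max(a_j^*,b_j^*)\gtrsim k^{-1/2}$. Apply Lemma B.1 to the pair attaining $a_j^*$ and $b_j^*$, in whichever order is better:
$$D^{\rm out}\ge\min(a_j^*,\beta)^{4+\alpha}\exp\bigl(-c\min\{k,(a_j^*)^{-2}\}\bigr).\tag{6}$$
It remains to find $j\in R\setminus C^\circ$ with $a_j^*$ large.

**Part (i).** Let $S\subseteq R$ be the SCC of $j_0$. Block triangularity gives $A_{S,S}=W_{S,S}^{-1}$, so its singular values lie in $[\tau,1/\tau]$, where $\tau=\lambda^{-1/2}$.

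Since $|C^\circ\cap S|<|C\cap S|$, some unit vector $x$ satisfies $x^\top A_{C\cap S,\,C^\circ\cap S}=0$. Hence
$$E:=A_{C\cap S,\ S\setminus C^\circ}\quad\text{satisfies}\quad\|E\|\ge\tau.$$
Some entry of $E$ has modulus at least $\tau/s$, and (6) proves (i).

**Part (ii).** Take $j=j_0$. Let $g$ be the total weight of the closed walks at $j$ that do not visit $j$ in between. The series $\sum_t|B|^t$ converges, so $|g|<1$ and
$$[(I-B)^{-1}]_{jj}=(1-g)^{-1}>1/2.$$
Since $\sigma_j=1/W_{jj}\ge\tau$, we get $a_j^*\ge A_{jj}\ge\tau/2$. Now apply (6).

**Part (iii).** Extend $E$ by zeros to $S\times S$. Truncate the series
$$A_{S,S}=\lambda^{-1}\sum_{t\ge0}(I-\lambda^{-1}W_{S,S}^\top W_{S,S})^t\,W_{S,S}^\top.$$
This gives $E'$ with $\|E-E'\|\le\tau/4$, whose entries vanish beyond some distance $r=r(\lambda)$ in the skeleton.

Remove the random vertex set given by fragility. Let $E''$ be the block-diagonal part of $E'$ over the remaining components. Each nonzero entry of $E'$ survives with probability at least $1-(r+1)\eta$. Bounding row and column sums gives
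$$\|E'-\mathbb EE''\|\le2\sqrt\lambda\,(k+1)^r(r+1)\eta\le\tau/4$$
for a small $\eta=\eta(k,\lambda)$.

Thus some outcome has $\|E''\|\ge\tau/2$, and one of its components $U$ has $\|E_{U,U}\|\ge\tau/4$. Some entry of $E$ then has modulus at least $\tau/(4Q(\eta))$, and (6) proves (iii). ∎

## C Finite-sample proof details

### C.1 Proof of Corollary 5.1

We use two facts from OHP (Lemma D.1 and the proof of Theorem 5.2). Write $s_{\max}$ and $d_B$ for the model's largest SCC size and external-parent count. Both facts concern candidates of size $t=|C|+|P|\le s_{\max}+d_B$.

1. Each threshold is a fixed multiple of $(L_t/n)^{1/2}$, where $t\log(ep/t)\le L_t\lesssim L$.
2. If $n\ge c_0L$, then with probability at least $1-\delta$, every empirical score is within half its threshold of the population score.

We work on this event.

**Upper bound.** Passing candidates are accepted. By Theorem 4.1(i), nonpassing candidates with $|C|\le s$ are rejected once
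$$n\ge cL\max\{s/\beta^2,\Delta_*^{-2}\}.$$
The population algorithm examines only candidates of the stated sizes and returns the condensation (OHP, Theorem 4.4 and its proof). The empirical algorithm makes the same decisions. Rescaling $\alpha$ gives the general bound, which implies the upper bounds in (i) and (ii).

**Lower bounds.** Use Theorem 3.1 for (i). For (ii), use Theorem 3.2 with the largest power of two not exceeding $s$.

Suppose the output is correct. In the round that selects $S$, the set $F$ contains only isolated nodes. The smaller pair $(C,\varnothing)$ must have been examined and rejected in that round. But it has $D^{\rm up}=0$ and $D^{\rm out}\lesssim\chi^2(C)$, so it is accepted whenever
$$c_0L\le n\le c\,|C|\log(ep/|C|)\,\{\chi^2(C)\}^{-2}.$$
Throughout this range, BlockExo errs with probability at least $1-\delta>\delta$. The upper endpoint is $\gtrsim s^9\log(ep/s)$ in case (i) and $\gtrsim2^s\log p$ in case (ii). The range is nonempty for large $s$. ∎

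### C.2 Proof of Proposition 5.2

Halfspaces with $2k$-sparse normal vectors have VC dimension $O(k\log(ep))$. Choose a model in the class that minimizes, within $1/n$, the largest discrepancy from the empirical measure over these halfspaces. Output its condensation, and mark its quantities with primes.

By the VC inequality, with probability at least $1-\delta$ the fitted and true laws agree on all these halfspaces within
$$\eta=c\sqrt{\{k\log(ep)+\log(1/\delta)\}/n}.$$
Put $\eta_1=\eta\log(e/\eta)$, and integrate against the sub-Gaussian tails. For $2k$-sparse $v$, the two values of $\operatorname{Var}(v^\top X)$ differ by $O(\eta_1\|v\|^2)$. The two values of $\mathbb Ee^{\mathrm iv^\top X}$ differ by $O(\eta_1\|v\|)$.

**Matching rows.** Let $w$ be a row of $W$, and put $Y=w^\top X$. Under the fitted law, $Y$ has variance $1+O(\eta_1)$ and is at Kolmogorov distance at least $\nu-\eta$ from $N(0,1)$. For small $\eta$, the Berry–Esseen theorem shows that some source $\xi'_j=w'^\top X$ has coefficient $\gtrsim1$ in modulus in $Y$.

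Put $\theta=w^\top\Sigma w'$ and $v=w'-\theta w$. If $v\ne0$, let $Z=v^\top X/\|v\|$. Under the true law, $Y$ is a single source that does not appear in $Z$, so the two are independent. Under the fitted law, therefore, $\mathcal H(Y,Z)\lesssim\eta_1^2$ and $|\operatorname{Cov}'(Y,Z)|\lesssim\eta_1$. The coefficient of $\xi_j'$ in $Z$ is
$$\|v\|\operatorname{Var}'Z+\theta\operatorname{Cov}'(Y,Z)\ge\|v\|/\lambda-O(\eta_1).$$
Lemma B.1, with $\alpha=1/2$ and the two forms exchanged, gives $\|v\|\lesssim\eta_1^{4/9}\lesssim\eta^{2/5}$.

The assumed sample size makes $\|v\|<\beta/(4\lambda^2)$. Then $|\theta|\ge1/(2\lambda)$, so $w$ and $w'$ have the same support. Distinct rows $w_1,w_2$ cannot be matched to the same $w'$, because
$$\|\theta_1w_1-\theta_2w_2\|\ge\lambda^{-1/2}(\theta_1^2+\theta_2^2)^{1/2}>\beta/(2\lambda^2).$$
Hence $W$ and $W'$ have the same row supports up to order.

**Reading off the condensation.** Since the diagonal of $W$ is nonzero, a set $U$ is ancestral exactly when it contains $|U|$ row supports. The ancestral sets determine the SCCs and their order. Each row belongs to the most downstream SCC that its support meets, and the other SCCs it meets send edges to that one. Every condensation edge arises in this way. The two models therefore have the same condensation. ∎
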